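\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Bel}{\mathcal{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Where POMDP values can be approximated]{Where POMDP Values Can Be Approximated: Posterior-Determinism or Two Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reachability value of a partially observable Markov decision process (POMDP) cannot be approximated in general. Fijalkow, Ghosh, Kniazev, P\'erez and Vandenhove (2026) proved that it can be when the POMDP is posterior-deterministic. We classify all classes obtained by restricting the local shape of the transitions and the \emph{width}, which is the largest number of states that the agent ever considers possible at once. Such a class admits an approximation algorithm if and only if it is posterior-deterministic or has width at most two.

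Two new results give this classification. In width two, reachability values and long-run average values can be approximated, with no assumption on the dynamics. In width three, it is undecidable whether the reachability value is $1$ or at most $\eps$. The second result holds for POMDPs with four non-absorbing states that satisfy the time reversal of posterior-determinism.
\end{abstract}

\maketitle

\section{Introduction}

A partially observable Markov decision process (POMDP) describes an agent who controls a finite stochastic system and receives only signals about its state~\cite{Ast65,KLC98}. In verification, the basic quantity is the \emph{reachability value}, the supremum of the probabilities with which the agent can reach a target. Madani, Hanks and Condon~\cite{MHC03}, building on Condon and Lipton~\cite{CL89}, proved that no algorithm approximates this value. Gimbert and Oualhadj~\cite{GO10} proved that it is undecidable whether it equals~$1$. One would therefore like to know where approximability stops. Several sufficient conditions are known.

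\emph{Multiple-environment MDPs}~\cite{RS14} hide a parameter that never changes. Their values can be approximated, both in the worst case~\cite{CDRS25} and under a prior~\cite{BR26}.

\emph{Posterior-deterministic POMDPs}, introduced by Fijalkow, Ghosh, Kniazev, P\'erez and Vandenhove~\cite{FGKPV26}, are the closest to our work. In them, a state, an action and an observation determine the next state. The set of states that the agent considers possible, called the belief support, therefore never grows. The algorithm of~\cite{FGKPV26} uses this to discard small probabilities at a bounded total cost.

\emph{Revealing POMDPs}~\cite{BFGHPV25,ACL26} and models with a \emph{Doeblin condition}~\cite{CLSZ26} do allow new uncertainty to appear. They assume instead that old uncertainty is regularly removed or forgotten.

\emph{Probabilistic automata} are POMDPs without observations. Their value can be approximated when each word has polynomially many runs~\cite{CSV18,DJLMPW21}. On the negative side, their exact threshold problem is undecidable with seven states~\cite{Rot24}.

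These results do not say whether posterior-determinism is one tractable condition on transitions among many. Nor do they say how much hidden information makes approximation impossible. We answer both questions. A class of POMDPs is \emph{local} if it is defined by a hereditary condition on the connected components of the transition graph of each action-observation pair (Definition~\ref{def:local}). Posterior-determinism is such a condition. The \emph{width} of a POMDP is the size of its largest reachable belief support.

\begin{quote}
\textbf{Main theorem.} Let $\mathcal C$ be a local class and $k\in\{1,2,\dots,\infty\}$. There is an algorithm that approximates the reachability value of the POMDPs in $\mathcal C$ of width at most $k$ if and only if $k\le2$ or every POMDP in $\mathcal C$ is posterior-deterministic.
\end{quote}

The posterior-deterministic case is the theorem of~\cite{FGKPV26}. We prove the other two parts, each in a stronger form.
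\begin{itemize}
\item In width two, long-run average values can be approximated as well (Theorem~\ref{thm:two}). This covers every mixed-observability MDP~\cite{OPHL10} with one hidden bit, however that bit evolves. Examples are a finite system coupled to a machine that may fail unnoticed, and the original Tiger problem~\cite{KLC98}, in which the tiger is placed again after each round.
\item In width three, approximation is impossible already with four non-absorbing states, and even if the \emph{previous} state is determined by the action, the observation and the new state (Theorem~\ref{thm:three}). In these POMDPs, each observable history is consistent with at most three sequences of states. So the results on automata of bounded ambiguity do not extend to POMDPs.
\end{itemize}

The algorithm searches for a semialgebraic function that certifies an upper bound, and the work lies in proving that accurate certificates exist. Interpolating the value on a grid, as in Lovejoy's method~\cite{Lov91}, makes errors that may add up without bound when uncertainty is renewed forever. We apply a strictly concave function to each coordinate of the payoff vectors of Smallwood and Sondik~\cite{SS73}. After this change, a step that creates uncertainty either leaves slack in the Bellman inequality or ends where the value function is flat. In width two, each flat region is an interval with a single value, so it can be described exactly.

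The reduction turns an arbitrarily small excess over a threshold into a gap, by repeating trials that rarely decide the outcome. This principle comes from~\cite{CL89,GO10}. With observations there is an obstacle: the agent can abandon a trial that is going badly. We control this with a quadratic potential, which also lets us work with three states at a time.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:classes} defines the classes and states the results. Section~\ref{sec:algo} presents the algorithm, whose main ingredient is proved in Section~\ref{sec:excessive}. Section~\ref{sec:reduction} presents the reduction, which uses a lemma on recurrences proved in Section~\ref{sec:recurrence}.

\section{Preliminaries}\label{sec:prelim}

\para{POMDPs.}
A POMDP consists of finite sets $Q$, $A$, $O$ of states, actions and observations, and of rational probabilities $T(o,q'\mid q,a)$ of observing $o$ and moving to $q'$ when $a$ is played in $q$. A \emph{strategy} chooses actions, possibly at random, from the past actions and observations.

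\para{Beliefs and belief supports.}
A \emph{belief} is a distribution on $Q$. Every POMDP comes with a rational initial belief $\bb_0$. For $S\subseteq Q$, let
\[
\Post(S,a,o)=\{q' : T(o,q'\mid q,a)>0\text{ for some }q\in S\}.
\]
The \emph{reachable supports} are the non-empty sets obtained from the support of $\bb_0$ by zero or more applications of $\Post$.

\para{Values.}
Given rational rewards $\mathrm{rew}\colon Q\times A\to[0,1]$, the \emph{payoff} of a run $q_0a_1o_1q_1\cdots$ is $\liminf_n\frac1n\sum_{i<n}\mathrm{rew}(q_i,a_{i+1})$. The \emph{long-run average value} $\Val(\bb)$ is the supremum over strategies of the expected payoff from the belief $\bb$. The \emph{reachability value} is the special case in which the reward is $1$ in an absorbing target state $\top$ and $0$ elsewhere.

Let $\Val_n(\bb)$ be the maximal expected average of the first $n$ rewards. It is the maximum of finitely many computable rational linear forms in $\bb$. The functions $\Val$ and $\Val_n$ are $1$-Lipschitz for the $1$-norm.

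\begin{fact}\label{fact}
For every POMDP and every belief $\bb$:
\begin{enumerate}
\item $\Val_n(\bb)$ converges to $\Val(\bb)$ \cite{RSV02,VZ16};
\item $\Val(\bb)$ is the supremum of the expected payoffs of deterministic finite-memory strategies \cite{CSZ22}.
\end{enumerate}
\end{fact}

For reachability both items are elementary, since the probability of reaching $\top$ is the limit of the probabilities of reaching it within $n$ steps. By the Lipschitz property, the convergence in~(1) is uniform.

\para{Problem.}
\emph{Value approximation} asks, given a POMDP and a rational $\eps>0$, for a rational $v$ with $|\Val(\bb_0)-v|\le\eps$.

\section{Local classes and width}\label{sec:classes}

For an action $a$ and an observation $o$, consider the bipartite graph with a left and a right copy of $Q$, and with an edge $(q,q')$ whenever $T(o,q'\mid q,a)>0$. A \emph{shape} is a connected bipartite graph with at least one edge and with designated left and right sides, taken up to isomorphism. The shapes of a POMDP are the connected components of these graphs, other than isolated vertices. The \emph{fork} is the shape with one left vertex and two right vertices.

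\begin{definition}\label{def:local}
A set of shapes is \emph{hereditary} if it contains every shape that is an induced subgraph of one of its members. A class of POMDPs is \emph{local} if it consists of all POMDPs whose shapes lie in a given hereditary set.
\end{definition}

A POMDP is \emph{posterior-deterministic} if each of its shapes has a single right vertex. We call it \emph{co-deterministic} if each of its shapes has a single left vertex. Both classes are local. So are the classes defined by bounding the degrees of the shapes, or by requiring them to be trees or complete bipartite graphs.

\begin{definition}
The \emph{width} of a POMDP is the maximal size of a reachable support.
\end{definition}

\begin{theorem}[\cite{FGKPV26}]\label{thm:source}
There is an algorithm that approximates the reachability value of posterior-deterministic POMDPs, for any set of target states.
\end{theorem}

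Our two results are the following.

\begin{theorem}\label{thm:two}
There is an algorithm that approximates the long-run average value, and in particular the reachability value, of POMDPs of width at most two.
\end{theorem}

\begin{theorem}\label{thm:three}
Fix a rational $\eps\in(0,1)$. From a two-counter machine, one can compute a co-deterministic POMDP of width three, with four states besides two absorbing states $\top$ and $\bot$, whose reachability value is $1$ if the machine halts and at most $\eps$ otherwise. With three more states, one can also ensure that each shape is a single edge or the fork.
\end{theorem}

\begin{proof}[Proof of the main theorem]
The algorithms are given by Theorems~\ref{thm:source} and~\ref{thm:two}. Suppose that $k\ge3$ and that some POMDP in $\mathcal C$ is not posterior-deterministic. One of its shapes has a left vertex with two neighbours. By heredity, $\mathcal C$ allows the fork and the single edge. It therefore contains the POMDPs in the last sentence of Theorem~\ref{thm:three}, and an approximation algorithm would decide halting.
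\end{proof}

The two decidable cases combine into one class, which is not local.

\begin{corollary}
The reachability value can be approximated for the POMDPs with the following property: if $S$ is a reachable support and $|\Post(\{q\},a,o)|\ge2$ for some $q\in S$, then $|\Post(S,a,o)|=2$.
\end{corollary}

\begin{proof}
Call a reachable support \emph{small} if it has at most two states, and \emph{large} otherwise. Small supports lead only to small supports, so we may assume that the initial support is large. Apply Theorem~\ref{thm:two} on a fine grid of beliefs. By the Lipschitz property, we can then find a horizon for which the finite-horizon reachability value is within $\eps$ of $\Val$ on all beliefs carried by a small support. On a small support $S'$, this finite-horizon value is the maximum of a computable finite set $\Gamma_{S'}\subseteq[0,1]^{S'}$ of linear forms.

Build a POMDP with states $(S,q)$, for $S$ large and $q\in S$, which copies the original one while the support stays large. When a pair $(a,o)$ leads to a small support $S'$, it moves from $(S,q)$ to a new state $(S,q,a,o)$. There the agent chooses $\alpha\in\Gamma_{S'}$, reaches the target with probability
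\[
\frac{\sum_{q'}T(o,q'\mid q,a)\,\alpha(q')}{\sum_{q'}T(o,q'\mid q,a)},
\]
loses otherwise, and observes the result. All other choices lose, and the states $(S,\top)$ are also targets. This POMDP is posterior-deterministic and its value is within $\eps$ of the original value. Theorem~\ref{thm:source} applies to it.
\end{proof}

\section{Description of the algorithm}\label{sec:algo}

Lower bounds on the value come from finite-memory strategies. Upper bounds come from certificates, which we now define.

\subsection{Networks and excessive valuations}

A \emph{network} has finitely many nodes, each with finitely many moves. A \emph{move} $\mu$ is a finite family of \emph{outcomes} $(M_o,s_o)$, where $s_o$ is a node, $M_o$ is a non-zero non-negative $2\times2$ matrix, and $\sum_oM_o$ is stochastic.

We identify $p\in[0,1]$ with the row vector $\xx=(p,1-p)$. A \emph{valuation} $U$ assigns a function $U_s\colon[0,1]\to\mathbb R$ to each node $s$. Functions on $[0,1]$ are extended to all non-negative row vectors by positive homogeneity. Put
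\[
\Bel_\mu U(\xx)=\sum_oU_{s_o}(\xx M_o).
\]
The valuation $U$ is \emph{excessive} if $U_s\ge\Bel_\mu U$ for every node $s$ and every move $\mu$ of $s$. Adding a constant to all the functions $U_s$ on $[0,1]$ preserves this property.

A family $(K_s)$ of non-empty compact subsets of $[0,1]^2$, seen as sets of column vectors, is \emph{stable} if $\sum_oM_o\alpha_o\in K_s$ for every move of $s$ and every choice of vectors $\alpha_o\in K_{s_o}$.

\begin{proposition}\label{prop:cert}
Let $(K_s)$ be a stable family and let $V_s(\xx)=\max_{\alpha\in K_s}\xx\alpha$. For every $\eps\in(0,1)$, there is an excessive valuation $U$ such that each $U_s$ is semialgebraic and $|U_s-V_s|\le\eps$ on $[0,1]$.
\end{proposition}

The functions $U_s$ may be discontinuous and may have arbitrary real coefficients. The proof is in Section~\ref{sec:excessive}.

\subsection{Correctness and termination}

A POMDP of width at most two defines a network. The nodes are the reachable supports. For each of them, fix a surjection $\iota_S\colon\{1,2\}\to S$. An action $a$ gives a move of $S$, with one outcome $(M_o,S')$ for each $o$ such that $S'=\Post(S,a,o)$ is non-empty, where
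\[
M_o(i,j)=\tfrac{|S'|}{2}\;T\bigl(o,\iota_{S'}(j)\mid\iota_S(i),a\bigr).
\]
A point $p$ at the node $S$ represents the belief that puts mass $p$ on $\iota_S(1)$ and mass $1-p$ on $\iota_S(2)$. Multiplication by $M_o$ is then the unnormalised belief update. In this way $\Val$ and $\Val_n$ become valuations, and $\bb_0$ becomes a point $p_0$ at a node $S_0$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The algorithm enumerates all triples made of a deterministic finite-memory strategy, an integer $n\ge1$, and a tuple of formulas $\psi_S(p,y,\bar z)$ in the language of ordered rings. For each triple, it computes the expected payoff $v$ of the strategy, a rational number determined by a finite Markov chain. It then decides, by Tarski's theorem~\cite{Tar51}, whether for some real parameters $\bar z$ the formulas define the graphs of functions $U_S$ such that
\begin{equation}\label{eq:test}
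U\text{ is excessive},\qquad U\ge\Val_n,\qquad U_{S_0}(p_0)\le v+\eps .
\end{equation}
If so, it returns $v$.

\emph{Correctness.} Assume~\eqref{eq:test} and fix any strategy. Since $U$ is excessive, its expectation at the current node and belief is at all times at most $U_{S_0}(p_0)$. Since $U\ge\Val_n$, the same bound holds for the expected average reward of each block of $n$ steps. Fatou's lemma gives $v\le\Val(\bb_0)\le v+\eps$.

\emph{Termination.} Each strategy gives a pair of expected payoffs, from $\iota_S(1)$ and from $\iota_S(2)$. Let $K_S$ be the closure of the set of these pairs. The payoff does not depend on the first step, and the agent may choose a different continuation after each observation. Hence $(K_S)$ is stable, and the corresponding valuation $V$ is $\Val$. Take $U$ from Proposition~\ref{prop:cert} with accuracy $\eps/8$, an integer $n$ with $|\Val_n-\Val|\le\eps/8$, and a strategy with $v\ge\Val(\bb_0)-\eps/2$. Then $U+\eps/4$ satisfies~\eqref{eq:test}.
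\end{proof}

\section{Excessive valuations in width two}\label{sec:excessive}

We prove Proposition~\ref{prop:cert}. We first perturb $V$ into an excessive valuation $W$. The valuation $U$ will be the minimum of three kinds of function: constants near the flat parts of $W$, affine functions near the endpoints of $[0,1]$, and a corrected interpolation of $W$.

\subsection{Elementary moves}

We use three kinds of move.
\begin{itemize}
\item In a \emph{sensing} move, all the matrices $M_o$ are diagonal.
\item A \emph{swap} has one outcome, which acts as $p\mapsto1-p$.
\item A \emph{drain} with factor $\lambda\in[0,1)$ has one outcome, with matrix $\left(\begin{smallmatrix}\lambda&1-\lambda\\0&1\end{smallmatrix}\right)$. It acts as $p\mapsto\lambda p$.
\end{itemize}

We may assume that all moves are of these kinds. Indeed, write $M_o=D_oN_o$ with $D_o$ diagonal and $N_o$ stochastic, so that $\sum_oD_o$ is the identity. The matrix $N_o$ acts as an affine map of $[0,1]$ into itself. Up to an initial swap, it sends $0$ and $1$ to points $y_0\le y_1$. It is then either the zero map or $p\mapsto y_1\bigl(1-(1-y_0/y_1)(1-p)\bigr)$. In both cases it is a composition of swaps and drains. Replace the move by the sensing move $(D_o)_o$, followed for each $o$ by a chain of new nodes that implements $N_o$. For a new node $s$ with outcome $(N,s')$, put $K_s=NK_{s'}$. The family remains stable, and an excessive valuation of the new network restricts to one of the old network.

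The \emph{successor} of $p$ under an outcome is the normalisation of $\xx M_o$, when this vector is non-zero. An outcome is \emph{proper} if $M_o$ has no zero column. An improper outcome sends all of $(0,1)$ to a single endpoint. A proper outcome maps $(0,1)$ into itself and does not increase the distance
\[
d(p,p')=\Bigl|\log\frac{p}{1-p}-\log\frac{p'}{1-p'}\Bigr| .
\]
More precisely, proper sensing outcomes and swaps are bijective isometries, and a drain has derivative $(1-p)/(1-\lambda p)\le1$ in the coordinate $\log\frac p{1-p}$.

A move is \emph{silent} if it is a swap, or a sensing move whose matrices are all scalar. A pair $(\mu,p)$ is \emph{spreading} if $\mu$ is a drain with $\lambda>0$ and $p\ge\frac12$. We measure uncertainty by the functions
\[
m(\xx)=\min(x_1,x_2),\qquad h(\xx)=\sqrt{x_1x_2},
\]
seen as valuations that do not depend on the node. The second gives the classical Hellinger affinity.

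\begin{lemma}\label{lem:uncertainty}
There is $\kappa\in(0,1)$ such that, whenever $(\mu,p)$ is not spreading, $\Bel_\mu m(p)\le m(p)$, and either $\mu$ is silent or $\Bel_\mu h(p)\le(1-\kappa)h(p)$.
\end{lemma}

\begin{proof}
Swaps preserve $m$. For a sensing move with matrices $\mathrm{diag}(u_o,v_o)$, we have $\sum_o\min(x_1u_o,x_2v_o)\le m(\xx)$ and $\Bel_\mu h=\bigl(\sum_o\sqrt{u_ov_o}\bigr)h$. By the Cauchy--Schwarz inequality, this factor is less than $1$ unless the move is silent. A drain with $\lambda=0$ sends $m$ and $h$ to zero. For another drain and $p<\frac12$, we have $m(\lambda p)\le m(p)$ and $h(\lambda p)^2\le\lambda(2-\lambda)h(p)^2$. There are finitely many moves, so one $\kappa$ serves for all.
\end{proof}

\subsection{A strictly concave perturbation}

Let $f(v)=v+\eps v(1-v)$. This is a strictly concave increasing bijection of $[0,1]$. Apply it to vectors coordinatewise, and put
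\[
W_s(\xx)=\max_{\alpha\in K_s}\xx f(\alpha),\qquad c_s=\min_{p\in[0,1]}W_s(p).
\]
On $[0,1]$, the function $W_s$ is convex and $1$-Lipschitz, and $V_s\le W_s\le V_s+\eps/4$. The functions $\Bel_\mu W$ are convex and Lipschitz too.

A vector $\alpha\in K_s$ is \emph{optimal} at $\xx$ if it attains the maximum. Define the \emph{flat set}
\[
Z_s=\{p\in(0,1):\text{every $\alpha$ that is optimal at $p$ has }\alpha_1=\alpha_2\}.
\]
At a point of $Z_s$, the function $W_s$ has a horizontal supporting line, so it equals $c_s$. Strictly between two such points, $W_s$ is constant and all its supporting lines are horizontal. Hence $Z_s$ is an interval, possibly empty.

A move $\mu$ of $s$ is \emph{tight} at $p$ if $\Bel_\mu W(p)=W_s(p)$.

\begin{lemma}\label{lem:tight}
The valuation $W$ is excessive. Moreover, suppose that a move $\mu$ of $s$ is tight at $p$.
\begin{enumerate}
\item If $\mu$ is a drain into $s'$ and $\lambda p>0$, then $\lambda p\in Z_{s'}$.
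\item If $p\in Z_s$, then $\mu$ is tight on all of $Z_s$. The successor $p'$ of $p$ under any outcome $o$ satisfies $W_{s_o}(p')=c_s$, and $p'\in Z_{s_o}$ if $o$ is proper.
\end{enumerate}
\end{lemma}

\begin{proof}
For each outcome, choose any $\alpha_o\in K_{s_o}$ that is optimal at $\xx M_o$. Let $\alpha=\sum_oM_o\alpha_o$, which lies in $K_s$. By Jensen's inequality,
\[
W_s(\xx)\ \ge\ \xx f(\alpha)\ \ge\ \sum_o\xx M_of(\alpha_o)\ =\ \Bel_\mu W(\xx).
\]
So $W$ is excessive. If $\mu$ is tight at $p$, then $\alpha$ is optimal at $p$, and strict concavity gives
\begin{equation}\label{eq:equal}
(\alpha_o)_j=\alpha_i\qquad\text{whenever }x_i>0\text{ and }M_o(i,j)>0 .
\end{equation}

In~(1), $x_1>0$ and the first row of the matrix is positive. So $\alpha_o$ has equal coordinates. As $\alpha_o$ was an arbitrary optimal vector, $\lambda p\in Z_{s'}$.

In~(2), $f(\alpha)=(c_s,c_s)$. By~\eqref{eq:equal}, $f((\alpha_o)_j)=c_s$ for every non-zero column $j$ of $M_o$. As the $\alpha_o$ were arbitrary optimal vectors, this gives the claims on successors. It also shows that $\sum_oM_of(\alpha_o)=(c_s,c_s)$. Hence $\Bel_\mu W\ge c_s$ on $[0,1]$, and $\mu$ is tight wherever $W_s=c_s$.
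\end{proof}

Call a move of $s$ \emph{neutral} if it is tight at some point of $Z_s$, and hence at all of them.

\subsection{Traps}

We now find intervals on which $W_s$ can be replaced by the constant $c_s$. Given intervals $R_s$, let $W^-_s$ be equal to $c_s$ on $R_s$ and to $W_s$ elsewhere.

\begin{lemma}\label{lem:traps}
There are intervals $R_s\subseteq(0,1)$, possibly empty, and $\tau>0$ such that $W_s-\eps\le W_s^-\le W_s$ and the following hold for every move $\mu$ of every node $s$.
\begin{enumerate}
\item Let $\mu$ be neutral and $p\in R_s$. Under a proper outcome $o$, the successor of $p$ lies in $R_{s_o}$, and $c_{s_o}=c_s$. Under an improper outcome $o$, it is an endpoint at which $W_{s_o}=c_s$.
\item If $\mu$ is not neutral and $p\in R_s$, then $\Bel_\mu W(p)\le c_s-\tau m(p)$.
\item If $(\mu,p)$ is spreading, $\mu$ leads to $s'$, and $\lambda p\notin R_{s'}$, then $W_{s'}(\lambda p)\le W_s^-(p)-\tau$.
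\end{enumerate}
\end{lemma}

\begin{proof}
The interval $Z_s$ need not be closed, so we first shrink it. Let $E_s$ be the set of its endpoints that lie in $(0,1)\setminus Z_s$. For $\gamma>0$, put
\[
Y_s=\{p\in Z_s:d(p,E_s)\ge\gamma\},
\]
where the distance to the empty set is infinite. This interval is closed in $(0,1)$. We claim that, for small $\gamma$:
\begin{itemize}
\item[(a)] if a drain into $s'$ is tight at $p$ and $\lambda p>0$, then $\lambda p\in Y_{s'}$;
\item[(b)] every proper outcome $o$ of a neutral move of $s$ maps $Y_s$ into $Y_{s_o}$.
\end{itemize}
The points $\lambda p$ in~(a) form a closed subset of $(0,1)$, which is contained in $Z_{s'}$ by Lemma~\ref{lem:tight}. This subset is at positive distance from the finite set $E_{s'}$. That proves~(a), and also~(b) for drains.

Any other outcome in~(b) is a bijective isometry $\varphi$ with $\varphi(Z_s)\subseteq Z_{s_o}$. Let $e'\in E_{s_o}$ and $e=\varphi^{-1}(e')$. Then $e\notin Z_s$, so either $e\in E_s$ or $d(e,Z_s)>0$. Take $\gamma$ smaller than the finitely many positive distances that arise in this way. Then $d(\varphi(p),e')=d(p,e)\ge\gamma$ for all $p\in Y_s$, which proves~(b).

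Fix such a $\gamma$. For $0<\delta\le\eps$, let $R_s=\{p\in(0,1):d(p,Y_s)\le\delta\}$. Since $|p-p'|\le d(p,p')$, we have $W_s-\eps\le W_s^-$. Item~(1) follows from~(b) and Lemma~\ref{lem:tight}, because proper outcomes do not increase~$d$.

For~(2), the function $g=c_s-\Bel_\mu W$ is concave and continuous on $[0,1]$, and positive on $Y_s$. The endpoints of $Y_s$ in $(0,1)$ belong to $Y_s$. We can therefore fix $\delta$ so small that $g$ is positive on $R_s$, for all non-neutral moves. Then $g/m$ has a positive lower bound on each compact part of $R_s$. If $R_s$ accumulates at $0$, then $g(0)\ge0$, and concavity gives $g(p)\ge(p/p_1)g(p_1)$ for any fixed $p_1\in R_s$ and all $p\le p_1$. The endpoint $1$ is symmetric. So $g/m$ has a positive lower bound on $R_s$.

For~(3), the set of $p\in[\frac12,1]$ with $d(\lambda p,Y_{s'})\ge\delta$ is compact. By~(a), the drain is tight at none of its points. Hence $W_s(p)-W_{s'}(\lambda p)$ has a positive lower bound there. This proves~(3) unless $p\in R_s\setminus Y_s$. In that remaining case, the drain is not neutral, by~(1). So~(2) applies, and $m$ has a positive lower bound on $R_s\setminus Y_s$. Decreasing $\tau$ finishes the proof.
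\end{proof}

\subsection{The valuation}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $\eta=\min(\tau,\eps)/2$. For an endpoint $e\in\{0,1\}$, let $t_s^e$ be the affine function tangent to $W_s$ at $e$. Choose $\theta\in(0,\frac12)$ so that, whenever $|p-e|\le\theta$,
\begin{gather}
W_s(p)-\eta m(p)\le t_s^e(p)\le W_s(p),\label{eq:tangent}\\
t^e_\mu(p)\le t^e_s(p)\quad\text{for every move $\mu$ of $s$,}\label{eq:tangents}
\end{gather}
where $t^e_\mu$ is the tangent of $\Bel_\mu W$ at $e$. Condition~\eqref{eq:tangents} can be met because $\Bel_\mu W\le W_s$: either the inequality is strict at $e$, or the inward slopes at $e$ are ordered in the same way.

Next choose $\theta'\in(0,\theta]$ so that every outcome that sends an endpoint $e$ to an endpoint $e'$ sends all $p$ with $|p-e|\le\theta'$ to within $\theta$ of $e'$. Then choose $\zeta>0$ so that $2\zeta h(p)\le\eta m(p)$ whenever $m(p)\ge\theta'$.

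Let $I_N$ denote linear interpolation at the points $0,\frac1N,\dots,1$. As $W_s$ is convex and $1$-Lipschitz,
\[
0\le I_NW_s-W_s\le2\min(m,1/N)\le3h/\sqrt N .
\]
Put $G_s=I_NW_s+\zeta h$, with $N$ so large that
\begin{equation}\label{eq:G}
W_s+\zeta h\le G_s\le W_s+(1+\kappa)\zeta h .
\end{equation}

Define $U_s(p)$ as the least of the following numbers:
\begin{itemize}
\item $G_s(p)$;
\item $c_s$, if $p\in R_s$;
\item $t_s^e(p)+2\eta m(p)$, if $e$ is an endpoint with $|p-e|\le\theta$.
\end{itemize}
This function is semialgebraic. By~\eqref{eq:tangent}, \eqref{eq:G} and the choice of $\zeta$,
\begin{equation}\label{eq:U}
W_s^-\le U_s\le W_s+2\eta m .
\end{equation}
In particular, $|U_s-V_s|\le\eps$, and $U_s=W_s$ at both endpoints. It remains to show that $\Bel_\mu U(p)\le U_s(p)$ for each move $\mu$ of $s$.

\emph{Spreading pairs.} Let $(\mu,p)$ be spreading, with $\mu$ leading to $s'$. Since $W_s\ge\Bel_\mu W\ge c_{s'}$ everywhere, we have $c_s\ge c_{s'}$. If $\lambda p\in R_{s'}$, then $U_{s'}(\lambda p)\le c_{s'}\le c_s\le U_s(p)$. Otherwise, \eqref{eq:U} and Lemma~\ref{lem:traps}(3) give
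\[
U_{s'}(\lambda p)\le W_{s'}(\lambda p)+\eta\le W_s^-(p)\le U_s(p).
\]

From now on $(\mu,p)$ is not spreading, so Lemma~\ref{lem:uncertainty} applies. We distinguish three cases, according to which number attains the minimum.

\emph{Case 1: $p\in R_s$ and $U_s(p)=c_s$.} If $\mu$ is neutral, then $U\le c_s$ at every successor, by Lemma~\ref{lem:traps}(1). Otherwise, $\Bel_\mu U(p)\le\Bel_\mu W(p)+2\eta m(p)\le c_s$, by~\eqref{eq:U} and Lemma~\ref{lem:traps}(2).

\emph{Case 2: $U_s(p)=G_s(p)$.} Since $U\le G$, it suffices to bound $\Bel_\mu G(p)$. A silent move commutes with $I_N$ and preserves $h$, so in that case $\Bel_\mu G=I_N\Bel_\mu W+\zeta h\le G_s$. For any other move, \eqref{eq:G} gives
\[
\Bel_\mu G(p)\le W_s(p)+(1+\kappa)(1-\kappa)\zeta h(p)\le G_s(p).
\]

\emph{Case 3: $U_s(p)=t_s^e(p)+2\eta m(p)<G_s(p)$, with $|p-e|\le\theta$.} Then $|p-e|<\theta'$, since otherwise $G_s(p)\le W_s(p)+\eta m(p)\le t_s^e(p)+2\eta m(p)$. As $(\mu,p)$ is not spreading, each outcome $o$ is of one of two types.
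\begin{itemize}
\item It sends $e$ to an endpoint $e'$. Then $U_{s_o}(\xx M_o)\le t^{e'}_{s_o}(\xx M_o)+2\eta m(\xx M_o)$, by the choice of $\theta'$. The function $p\mapsto t^{e'}_{s_o}(\xx M_o)$ is the tangent at $e$ of $p\mapsto W_{s_o}(\xx M_o)$.
\item It has probability zero at $e$. Then it is a sensing outcome whose only successor is the other endpoint. So $U_{s_o}(\xx M_o)=W_{s_o}(\xx M_o)$, and this function of $p$ is affine.
\end{itemize}
Summing over the outcomes and using~\eqref{eq:tangents}, we get
\[
\Bel_\mu U(p)\le t^e_\mu(p)+2\eta\,\Bel_\mu m(p)\le t^e_s(p)+2\eta m(p)=U_s(p).\qedhere
\]
\end{proof}

\section{Undecidability in width three}\label{sec:reduction}

We prove Theorem~\ref{thm:three}. The starting point is a recurrence that resembles the Bellman equation of a Tiger problem. Here we take the following lemma as given; it is proved in Section~\ref{sec:recurrence}.

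\begin{lemma}\label{lem:recurrence}
From a two-counter machine, one can compute an integer $k\ge1$, a rational $r\ge0$, and finitely many finitely supported families $(p_{e,j})_{j\in\mathbb Z}$, $e\in E$, of non-negative rationals with
\[
\sum_jp_{e,j}\le\tfrac14,\qquad\sum_j4^{-j}p_{e,j}\le\tfrac14,
\]
for which there is a sequence $w\in[0,1]^{\mathbb Z}$ satisfying
\begin{equation}\label{eq:rec}
w_n=\max\Bigl\{0,\ 1-4^{n-1},\ \max_{e\in E}\sum_jp_{e,j}w_{n-j}\Bigr\}\qquad(n\in\mathbb Z),
\end{equation}
with $w_k>r$ if the machine halts and $w_k=r$ otherwise.
\end{lemma}

Put
\[
\nu=4^{k-1}+r,\qquad\Lambda=\frac{4^{k-1}+w_k}{\nu},\qquad p_{e,*}=1-\sum_j4^{-j}p_{e,j}.
\]
Thus $\Lambda>1$ if the machine halts, and $\Lambda=1$ otherwise. Let $J\ge k$ be an integer that bounds $|j|$ whenever $p_{e,j}>0$, and let $B=2^{J+1}$. The numbers $w_n$ and $\Lambda$ appear only in the analysis.

\subsection{The POMDP}

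The non-absorbing states are $q_u,q_c,q_x,q_y$. We write $(u,c,x,y)$ for a vector of masses on them. The initial belief is $\bb_0=(1,1,\eps,0)/(2+\eps)$.

The table lists the \emph{ordinary} observations of each action. It gives their transition matrices through the image of $(u,c,x,y)$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{lll}
\text{action}&\text{observation}&\text{image of }(u,c,x,y)\\\hline
\mathsf{wait}&\circ&(u/4,\ c,\ x/2,\ 0)\\
\mathsf{listen}_e&j,\text{ where }p_{e,j}>0&p_{e,j}\,(0,\ c/B^2,\ x/B,\ 2^{-j}y/B)\\
\mathsf{listen}_e&*&p_{e,*}\,(0,\ c/B^2,\ 0,\ y/B)\\
\mathsf{open}_x&\circ&\nu^{-1}(0,\ c/B^2,\ x/B,\ 2^{k-1}x/B)\\
\mathsf{open}_y&\circ&\nu^{-1}(0,\ c/B^2,\ y/B,\ 2^{k-1}y/B)
\end{array}
\]
One more action, $\mathsf{stop}$, sends $q_x$ and $q_y$ to $\top$, and $q_c$ to $\bot$. Every action except $\mathsf{wait}$ sends $q_u$ to $\bot$. Each transition into $\top$ or $\bot$, including their loops, emits an observation that names its source and its destination.

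By the choice of $B$, the probabilities assigned so far to each state and action sum to at most $1$. With the remaining probability there is a \emph{restart}: from the state $q$, the agent observes $\mathsf{restart}_q$, and the new state is drawn from $\bb_0$.

The action, the observation and the new state always determine the old state, so the POMDP is co-deterministic. Every reachable support other than $\{\top\}$ and $\{\bot\}$ is contained in $\{q_u,q_c,q_x\}$ or in $\{q_c,q_x,q_y\}$, so the width is three.

Restarts cut a run into \emph{episodes}. Informally, the mass $u$ is a fee that the agent must pay in order to act in an episode. Waiting $n$ steps reduces the fee to order $4^{-n}$, but it also reduces the ratio $x/c$ to order $2^{-n}$. Before stopping, the agent must bring this ratio back up, which takes a number of steps proportional to $n$. At best, the winning mass is then of order $4^{-n}\Lambda^{\Theta(n)}$.

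\subsection{A quadratic potential}

Consider a mass vector obtained from $\bb_0$ by ordinary observations, without normalising. It has $c>0$, and either $xy=0$ or $y=2^{n-1}x$ for some $n\in\mathbb Z$. Define
\[
\Psi=\begin{cases}x^2+y^2&\text{if }xy=0,\\ y^2+w_nx^2&\text{if }y=2^{n-1}x>0,\end{cases}
\qquad\qquad\Phi=\frac{\Psi}{c}.
\]
Since $\max(0,1-4^{n-1})\le w_n\le1$, we have
\begin{equation}\label{eq:Psi}
\max(x,y)^2\le\Psi\le2\max(x,y)^2 .
\end{equation}

\begin{lemma}\label{lem:potential}
The sum of $\Phi$ over the images under the ordinary observations of an action is:
\begin{enumerate}
\item at most $\Phi/4$ for $\mathsf{wait}$;
\item $\Lambda x^2/c$ for $\mathsf{open}_x$, and $\Lambda y^2/c$ for $\mathsf{open}_y$;
\item at most $\Phi$ for $\mathsf{listen}_e$, with equality if $y=2^{n-1}x>0$ and $w_n=\sum_jp_{e,j}w_{n-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After $\mathsf{wait}$ the potential is $x^2/(4c)$. After $\mathsf{open}_x$ it is $(4^{k-1}+w_k)x^2/(\nu c)$, and $\mathsf{open}_y$ is symmetric.

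For $\mathsf{listen}_e$, the observation $*$ contributes $p_{e,*}y^2/c$. If $y=2^{n-1}x>0$, the observation $j$ contributes $p_{e,j}(4^{-j}y^2+w_{n-j}x^2)/c$. The total is $\bigl(y^2+x^2\sum_jp_{e,j}w_{n-j}\bigr)/c$, and we apply~\eqref{eq:rec}. If $xy=0$, the total is $\bigl(y^2+x^2\sum_jp_{e,j}\bigr)/c\le\Phi$.
\end{proof}

\subsection{Correctness of the reduction}

\begin{lemma}\label{lem:sound}
If $\Lambda=1$, the value is at most $\eps$.
\end{lemma}

\begin{proof}
Call the \emph{balance} the mass sent to $\top$ minus $\eps$ times the mass sent to $\bot$. We claim that, from a mass vector as above, the balance obtained by any strategy in the next $t$ steps of the current episode is at most
\[
\Xi=\max(0,\ \Phi/\eps-\eps u).
\]
We use induction on $t$ and Lemma~\ref{lem:potential}. The action $\mathsf{wait}$ has balance zero and leads to a vector whose bound is at most $\Xi/4$. A listening or opening action has balance $-\eps u$, and the bounds of its images sum to at most $\Phi/\eps$. The action $\mathsf{stop}$ has balance $x+y-\eps c-\eps u$, and by~\eqref{eq:Psi},
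\[
x+y-\eps c\le\frac{(x+y)^2}{4\eps c}\le\frac\Phi\eps .
\]
This proves the claim.

At $\bb_0$ we have $\Phi=\eps^2u$, so $\Xi=0$. Conditionally on the past, every episode starts from $\bb_0$. Summing over episodes shows that the probability of reaching $\top$ is at most $\eps$ times that of reaching $\bot$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Lambda>1$, the value is $1$.
\end{lemma}

\begin{proof}
At a mass vector with $(x,y)\ne(0,0)$, define a \emph{greedy} action as follows. Play $\mathsf{open}_x$ if $\Psi=x^2$, and otherwise play $\mathsf{open}_y$ if $\Psi=y^2$. In the remaining case, $y=2^{n-1}x>0$ and $w_n>\max(0,1-4^{n-1})$. Play $\mathsf{listen}_e$ for some $e$ that attains the maximum in~\eqref{eq:rec}. In this case $1-4^{n-1}<w_n\le\frac14$, so $n\ge1$ and $y\ge x$.

Greedy play has two properties. First, let $\varrho=\max(x,y)/c$. The table shows that each ordinary observation of a greedy action multiplies $\varrho$ by a factor between $2$ and $B^2$.

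Second, a greedy opening multiplies the total potential by $\Lambda$, and a greedy listening preserves it. In a greedy listening, the observation $*$ receives a share $p_{e,*}y^2/\Psi\ge\frac38$ of the potential, and it is followed by an opening. So any two consecutive greedy steps multiply the total potential by at least $\Lambda'=1+\frac38(\Lambda-1)>1$.

Fix integers $M,i\ge1$, and choose $n$ with $\eps2^{-n}B^{4i}<M$. In each episode, wait $n$ times, then play greedily until $\varrho\ge M$, and then stop. Episodes have bounded length, since each greedy step at least doubles $\varrho$. Let $P_\top$ and $P_\bot$ be the probabilities that one episode ends in $\top$ and in $\bot$.

After waiting, the fee is $u_n=4^{-n}/(2+\eps)$, the potential is $\eps^2u_n$, and $\varrho=\eps2^{-n}$. At least $2i$ greedy steps therefore precede any stop. So the potentials of the vectors at which the agent stops sum to at least $(\Lambda')^i\eps^2u_n$. Each of these vectors has $M\le\varrho\le MB^2$, which gives $c\le(x+y)/M$ and, by~\eqref{eq:Psi}, $\Phi\le2MB^2(x+y)$. Summing over them,
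\[
P_\top\ge\frac{(\Lambda')^i\eps^2u_n}{2MB^2},\qquad P_\bot\le u_n+\frac{P_\top}{M}.
\]
Taking first $M$ and then $i$ large makes $P_\bot/P_\top$ arbitrarily small. The strategy reaches $\top$ with probability $P_\top/(P_\top+P_\bot)$, which is thus arbitrarily close to~$1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemmas~\ref{lem:sound} and~\ref{lem:complete} give the first statement. The only shapes other than the edge and the fork come from restarts, which have three destinations. To remove them, let every restart lead to a new state $s_0$. Under any action, $s_0$ moves to a new state $s_1$ with probability $\bb_0(q_x)$, and otherwise to a new state $s_2$. Under any action, $s_1$ moves to $q_x$, and $s_2$ moves to $q_u$ or $q_c$ with equal probabilities. Use one fresh observation for the first of these steps and another for the second. This preserves the value, the width and co-determinism.
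\end{proof}

\section{Recurrences that simulate counter machines}\label{sec:recurrence}

We prove Lemma~\ref{lem:recurrence} in two steps. We first simulate the machine by a linear system that always executes its best-scoring instruction. We then write this system as a scalar recurrence with non-negative coefficients. Removing signs with a common offset is an old device~\cite{Tur69}. Related encodings in the Bellman equations of MDPs appear in~\cite{BKNPS19,PB24}.

\subsection{A linear system with scores}

Halting is undecidable for two-counter machines started with zero counters~\cite{Min67}. Following Minsky, store the counters as the integer $2^{c_1}3^{c_2}$. The run then has the form
\[
n_0=1,\qquad n_{i+1}=\pi(\ell_i)\,n_i,\qquad\ell_{i+1}=\mathrm{next}(\ell_i,\,n_i\bmod6),
\]
where $\ell_i$ ranges over a finite set $L$ of locations, $\pi(\ell)\in\{1,2,3,\frac12,\frac13\}$, and every $n_i$ is a positive integer. We let the halting location loop, so that the run is infinite. Put $d=6|L|+3$.

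\begin{lemma}\label{lem:scores}
Let $\theta\in(0,\frac12]$ be the sixth power of a rational. One can compute $z(0)\in\mathbb Q^d$ and finitely many pairs $(A_a,g_a)$ of a rational $d\times d$ matrix and a rational linear form, with coefficients of absolute value at most $128$, with the following property. There is a sequence of indices $a(t)$ such that the vectors $z(t+1)=A_{a(t)}z(t)$ and the scores $g(t)=g_{a(t)}(z(t))$ satisfy:
\begin{enumerate}
\item $z(t)$ and all the vectors $A_az(t)$ lie in $[0,1]^d$;
\item $g(t)\in[0,2]$, and $g_a(z(t))\le g(t)-\frac12$ for $a\ne a(t)$;
\item $\Sigma=\sum_{t\ge0}\theta^tg(t)$ is greater than $1$ if the machine halts, and equals $1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
There are control coordinates $z_{\ell,j}$ for $(\ell,j)\in L\times\mathbb Z/6$, and three more coordinates $X,Y,\Omega$. Let $\iota$ be the sum of all control coordinates, and $\chi$ the sum of those of the halting location. For each $(\ell,j)$, writing $\pi=\pi(\ell)$, there are two instructions.
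\begin{itemize}
\item The instruction $(\ell,j,\mathsf{go})$ has score $\chi+3(z_{\ell,j}-\iota)$. Its target is $(\ell,j+1)$, and it maps $(X,Y,\Omega)$ to $(64X,\,64^{-\pi}Y,\,\theta^\pi\Omega)$.
\item The instruction $(\ell,j,\mathsf{end})$ has score $\chi+3(z_{\ell,j}-\iota)+128X-\iota-\theta^\pi\Omega$. Its target is $(\mathrm{next}(\ell,j+1),0)$, and it maps $(X,Y,\Omega)$ to $(64^{-\pi}Y,\,\iota,\,\iota)$.
\end{itemize}
Each instruction sets the control coordinate of its target to $\iota$, and the other control coordinates to $0$. The coefficients are rational because $64$ and $\theta$ are sixth powers.

Step $i$ of the machine takes $n_i$ units of time, starting at $t_i=n_0+\dots+n_{i-1}$. For $t=t_i+j$ with $0\le j<n_i$, let $z(t)$ have control coordinate $(\ell_i,j\bmod6)$ equal to $1$, the other control coordinates equal to $0$, and
\[
X=64^{-(n_i-j)},\qquad Y=64^{-\pi(\ell_i)j},\qquad\Omega=\theta^{\pi(\ell_i)j}.
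\]
Let $a(t)$ be $(\ell_i,j\bmod6,\mathsf{end})$ if $j=n_i-1$, and $(\ell_i,j\bmod6,\mathsf{go})$ otherwise. Then $z(t+1)=A_{a(t)}z(t)$, and~(1) holds because $X\le1/64$.

Subtract the common term $\chi\in\{0,1\}$ from all scores. An instruction for a wrong control coordinate scores at most $-2$. The $\mathsf{go}$ instruction for the right one scores $0$. The corresponding $\mathsf{end}$ instruction scores $1-\theta^{n_{i+1}}\ge\frac12$ if $j=n_i-1$, and at most $\frac1{32}-1$ otherwise. This proves~(2).

Finally, the scores of the $\mathsf{end}$ instructions telescope:
\[
\Sigma-\sum_t\theta^t\chi(z(t))=\sum_{i\ge0}\theta^{t_{i+1}-1}(1-\theta^{n_{i+1}})=\sum_{i\ge0}\bigl(\theta^{t_{i+1}-1}-\theta^{t_{i+2}-1}\bigr)=1 .
\]
This proves~(3).
\end{proof}

\subsection{The scalar recurrence}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Set
\[
K=2d+2,\qquad\eta=\tfrac1{256},\qquad\kappa=\tfrac1{256d},\qquad\xi=\tfrac\kappa2 .
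\]
Choose $\theta>0$, the sixth power of a rational, so small that $\alpha=64\theta/\xi$ is at most $32^{-K}$. Put $\beta=\alpha/64$, so that $\theta=\beta\xi$. Apply Lemma~\ref{lem:scores} with this $\theta$.

\emph{The sequence.} We define a sequence $v$ and put $w_n=\frac34\,8^{-n}v_n$. For $n\le0$, let $v_n=\frac43\,8^n(1-4^{n-1})$. Thus $v_0=1$, and $0\le v_n\le\frac16$ for $n<0$.

Write $v(t,s)=v_{Kt+s}$ for $0\le s<K$. Call the residues $1,\dots,2d$ \emph{registers}, and name them $i^+$ and $i^-$ for $1\le i\le d$. Let
\[
H_0=8,\qquad H_{t+1}=H_t-\kappa\xi^tg(t).
\]
This sequence is non-increasing and stays in $[7,8]$. For $t\ge0$, define
\begin{align*}
v(t,0)&=1,\\
v(t,i^\pm)&=\tfrac12-\eta\,8^{-t}\bigl(H_t\mp\xi^tz_i(t)\bigr),\\
v(t,K-1)&=\tfrac12-\eta\,8^{-t}\,\frac{1-\alpha}{8}\sum_{l\ge0}\beta^lH_{t+l}.
\end{align*}
The bracket in the second line lies in $[6,9]$. For $s\ne0$ and $t\ge0$, it follows that
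\begin{equation}\label{eq:range}
\tfrac{119}{256}\le v(t,s)\le\tfrac12\qquad\text{and}\qquad v(t-1,s)\le v(t,s).
\end{equation}

\emph{The rules.} A \emph{rule} is an expression $\sum_jc_jv_{n-j}$ with finitely many non-zero coefficients, which do not depend on $n$. The first rule is $v_{n-K}$. Each of the others is \emph{intended} for one residue $s\ne0$. We specify it by its expression at $n=Kt+s$, and translation then defines it at every $n$. Let $M(t)$ be the mean of the $2d$ register entries $v(t,i^\pm)$, and let $\Delta(t)$ be the vector with coordinates $\frac12\bigl(v(t,i^+)-v(t,i^-)\bigr)$.
\begin{itemize}
\item For each register $i^\pm$, the \emph{load} rule is $\bigl(\frac12-\eta(8\mp z_i(0))\bigr)\,v(t,0)$.
\item For each register $i^\pm$ and each instruction $a$, the \emph{step} rule is
\[
\tfrac7{16}v(t,0)+\tfrac18\Bigl[M(t-1)+\kappa\,g_a(\Delta(t-1))\pm\xi\,\bigl(A_a\Delta(t-1)\bigr)_i\Bigr].
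\]
\item For the residue $K-1$, the \emph{output} rule is
\[
\tfrac7{16}v(t,0)+\tfrac18\bigl[(1-\alpha)M(t)+\alpha\,v(t+1,K-1)\bigr].
\]
\end{itemize}
Both square brackets are convex combinations of entries of $v$. Indeed, in the first one the coefficients sum to $1$, and each is at least $\frac1{2d}-64\kappa-64\xi>0$. So every rule has non-negative coefficients with sum at most $1$.

\emph{For every $n\ge1$, the maximum of the rules at $n$ is $v_n$.} If $K$ divides $n$, the first rule gives $1$, and no rule gives more. Now let $n=Kt+s$ with $s\ne0$. By~\eqref{eq:range}, the first rule gives at most $v_n$.

Consider a rule intended for a residue other than $s$. Its term written $v(t,0)$ now reads an index that is not a multiple of $K$, hence an entry that is at most $\frac12$. The rule therefore gives at most $\frac7{32}+\frac18<\frac{119}{256}$.

It remains to consider the rules intended for $s$. If $s=K-1$, the output rule gives exactly $v_n$, because $M(t)=\frac12-\eta8^{-t}H_t$. Let $s=i^\pm$. The load rule gives $v(0,s)$, which is at most $v_n$ and equals $v_n$ if $t=0$. If $t=0$, a step rule gives at most $\frac7{16}+\frac1{48}<\frac{119}{256}$. If $t\ge1$, then $\Delta(t-1)=\eta(\xi/8)^{t-1}z(t-1)$, and the step rule for $a$ gives
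\[
\tfrac12-\eta\,8^{-t}\Bigl(H_{t-1}-\xi^{t-1}\bigl[\kappa\,g_a(z(t-1))\pm\xi\,(A_az(t-1))_i\bigr]\Bigr).
\]
Since $\xi=\kappa/2$, items (1) and (2) of Lemma~\ref{lem:scores} show that this is largest for $a=a(t-1)$. For that instruction it equals $v_n$.

\emph{The recurrence.} Let $E$ be the set of rules. For the rule $e$ with coefficients $c_{e,j}$, put $p_{e,j}=8^{-j}c_{e,j}$. All shifts $j$ that occur are positive, except for $j=-K$ in the output rule, where $4^Kp_{e,-K}=32^K\alpha/8\le\frac18$. The positive shifts contribute at most $\frac18$ to each of $\sum_jp_{e,j}$ and $\sum_j4^{-j}p_{e,j}$. Both sums are thus at most $\frac14$.

The sequence $w$ lies in $[0,1]^{\mathbb Z}$. For $n\ge1$, we have $1-4^{n-1}\le0$, and~\eqref{eq:rec} is the statement just proved, rescaled. For $n\le0$, we have $w_n=1-4^{n-1}\ge\frac34$, while each sum in~\eqref{eq:rec} is at most $\frac14$. So~\eqref{eq:rec} holds for all $n$.

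\emph{The threshold.} Let $k=K-1$. From the definition of $H_l$ and from $\theta=\beta\xi$, we get $\sum_l\beta^lH_l=(8-\kappa\beta\Sigma)/(1-\beta)$. Hence
\[
w_k=\frac34\,8^{-k}\left(\frac12-\eta\,\frac{1-\alpha}{8}\cdot\frac{8-\kappa\beta\Sigma}{1-\beta}\right).
\]
This is a strictly increasing function of $\Sigma$. Let $r$ be its value at $\Sigma=1$, a computable positive rational. Lemma~\ref{lem:scores}(3) concludes the proof.
\end{proof}

\section{Conclusion}

Among local classes, posterior-determinism is necessary as well as sufficient for approximating reachability values. Without it, approximation is possible when the agent never hesitates between more than two states, and impossible with three.

Three questions remain open. Our algorithm for width two comes with no complexity bound. When all non-absorbing states are counted, and the absorbing states are observable, two states are decidable and four are not, which leaves the case of three. Finally, we do not know whether the value~$1$ problem, or the approximation of $\omega$-regular values, is decidable in width two.

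\end{document}
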